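# THE SPEED OF WEAK APPROACHABILITY IN A 2 × 2 GAME

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $M$ be a $2\times2$ matrix of probability distributions on a bounded part of the plane, with means $a,b$ in the first row and $c,d$ in the second. At stage $n=1,2,\dots$, players I and II, who know the whole past, simultaneously announce the probabilities $p_n$ of the first row and $q_n$ of the first column. A point $Y_n$ is drawn from the resulting mixture. Its conditional mean is $\omega_n=z(p_n,q_n)$, where

$$z(p,q)=pq\,a+p(1-q)\,b+(1-p)q\,c+(1-p)(1-q)\,d.\tag{1.1}$$

Write $\bar Y_N$ and $\bar\omega_N$ for the averages over $N$ stages, and $\delta$ for Euclidean distance. Throughout, $S$ is a nonempty closed set. Following Blackwell [2], call $S$ *weakly approachable* by I if, for each $\nu>0$ and all large $N$, he has a strategy, possibly depending on $N$, which makes $\mathrm{Prob}\{\delta(\bar Y_N,S)>\nu\}<\nu$ against every strategy of II.

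The $Y_n-\omega_n$ are bounded martingale differences, so that, uniformly in the strategies,

$$E|\bar Y_N-\bar\omega_N|^2=O(1/N).\tag{1.2}$$

We set this sampling error aside: *all rates in this paper refer to $\bar\omega_N$.* The smallest distance that I can guarantee is

$$\rho_N(S)=\min_{p_1}\max_{q_1}\cdots\min_{p_N}\max_{q_N}\ \delta(\bar\omega_N,S).\tag{1.3}$$

As in Hou [5], let $R(p)$ and $T(q)$ be the segments traced by $z(p,\cdot)$ and $z(\cdot,q)$, let $\Omega$ be the range of $z$, and let $k$ be its diameter. For convex $\Omega$ with nonempty interior, Hou described all the weakly approachable sets, and his strategies come within $k/N$ of them. For nonconvex $\Omega$ he found certain weakly approachable graphs, but his estimate for them is of order $N^{-1/2}$. We ask how much speed is really lost when $\Omega$ ceases to be convex.

Call a nonconvex $\Omega$ *pinched by* I if $R(p)$ is a single point for some $0<p<1$, *pinched by* II if $T(q)$ is a single point for some $0<q<1$, and *folded* otherwise. Pinching requires two opposite sides of the quadrilateral $abdc$ to be parallel, so a typical nonconvex $\Omega$ is folded. The answer is as follows, with positive constants $C,c_0$ depending only on $M$.

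(A) If $\Omega$ is folded, every $S$ weakly approachable by I satisfies
$$\rho_N(S)\le C\,(\log N/N)^{2/3}\qquad(N\ge2).$$
In every folded game, some such $S$ has $\rho_N(S)\ge c_0N^{-2/3}$ for all large $N$ (Theorems 2 and 3).

(B) If $\Omega$ is pinched by II, every such $S$ satisfies $\rho_N(S)\le kN^{-1/2}$, and some such $S$ has $\rho_N(S)\ge c_0N^{-1/2}$ (Theorems 1 and 4).

(C) If $\Omega$ is pinched by I, or is convex with nonempty interior, every such $S$ satisfies $\rho_N(S)\le C/N$. This is contained in [5].

Thus, when $a,b,c,d$ are not collinear, the worst-case exponent is $1$, $\frac23$ or $\frac12$, and it can be read from the shape of $\Omega$. The main result is (A). Its upper bound assumes no convexity, connectedness or regularity of $S$. We do not know whether the logarithm is needed.

Vieille [9] proved, through differential games, that in a finite game every set is weakly approachable or weakly excludable. The general bound $kN^{-1/2}$ is essentially classical: it is Blackwell's argument [2], arranged as in the control with a guide of Krasovskii and Subbotin [6]. Perchet and Mannor [8] studied when ordinary approachability has rate $1/N$ rather than $N^{-1/2}$. Faster rates are also known in the related problem of vanishing viscosity when the Hamiltonian is uniformly convex (Chaintron and Daudin [4]), but the Hamiltonian of a folded game is neither convex nor concave. We know of no earlier bound better than $N^{-1/2}$ valid for all weakly approachable sets of a folded game. Our proof draws on the forecasting of sequences of bounded variation, as studied by Baby and Wang [1]; these borrowings are identified in Section 3.

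The following example shows where the exponent $\frac23$ comes from.

EXAMPLE 1. Let $a=d=(0,-1)$, $b=(2,1)$, $c=(-2,1)$. With $u=2p-1$ and $v=1-2q$ we have $z=(u+v,uv)$. The segment $S$ from $(0,-1)$ to $(0,0)$ meets every $T(q)$, so it is approachable by I [2].

Let $(x,y)$ be the current sum of the $\omega_n$, and let $\lambda=N^{1/3}$. While $|x|\le\lambda/4$, player II takes $v=-x/\lambda^2\pm\frac12$. For any $u$, the increment of $y+x^2/(2\lambda^2)$, averaged over the two signs, is at least
$$-x^2/\lambda^4+1/(8\lambda^2)\ge1/(16\lambda^2),$$
and he uses the better sign. If $|x|$ ever exceeds $\lambda/4$, he keeps it above that level by playing $v=\operatorname{sgn}x$. Otherwise $y\ge\lambda/32$ at the end. Hence $\rho_N(S)\ge N^{-2/3}/32$.

**2. Preliminary bound for arbitrary $M$.** Let

$$\rho'_N(S)=\max_{q_1}\min_{p_1}\cdots\max_{q_N}\min_{p_N}\ \delta(\bar\omega_N,S)\tag{2.1}$$

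be the distance I could guarantee if he saw $q_n$ before choosing $p_n$.

THEOREM 1. *For all $M$, $S$ and $N$, $\rho_N(S)\le\rho'_N(S)+kN^{-1/2}$. Moreover, the following are equivalent:* (i) *$S$ is weakly approachable by* I; (ii) *$\rho'_N(S)=0$ for all $N$;* (iii) *$\rho'_N(S)\to0$.*

We compare (1.3) and (2.1) by playing two games at once. In the *first game* we choose the $p_n$, and a fixed *reply rule* gives $q_n$ as a function of $p_1,\dots,p_n$. In the *second game* we choose the $q'_n$, and a fixed reply rule gives $p'_n$ as a function of $q'_1,\dots,q'_n$. Put

$$D_n=\sum_{i\le n}\,[z(p_i,q_i)-z(p'_i,q'_i)].\tag{2.2}$$

LEMMA 1. *Suppose that for every pair of reply rules there are sequences $(p_n)$, $(q'_n)$ with $|D_N|\le B$. Then $\rho_N(S)\le\rho'_N(S)+B/N$ for every $S$.*

PROOF. Backward induction gives a rule in the first game under which every play ends at distance at least $\rho_N(S)$ from $S$. It also gives a rule in the second game under which every play ends at distance at most $\rho'_N(S)$. For these rules, two plays end within $B/N$ of each other. Q.E.D.

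The sequences in Lemma 1 may depend on the rules in any way. In particular, we may play one game far ahead and afterwards discard part of that play.

PROOF OF THEOREM 1. Let $p_{n+1}$ and $q'_{n+1}$ be optimal in the scalar game $\langle D_n,z(p,q)\rangle$, with I minimizing. Then $\langle D_n,D_{n+1}-D_n\rangle\le0$, so $|D_N|^2\le Nk^2$, and Lemma 1 gives the inequality. Together with (1.2), it shows that (iii) implies (i). Clearly (ii) implies (iii).

Suppose that $\rho'_N(S)>0$ for some $N$. In a game of $mN$ stages, II may treat each block of $m$ stages as one stage of (2.1). He holds $q$ fixed during the block and regards the average of the $p_n$ as I's reply. Since $z$ is affine in $p$, he forces $\delta(\bar\omega_{mN},S)\ge\rho'_N(S)$ for every $m$. By (1.2), (i) fails. Q.E.D.

An invertible affine map of the plane preserves averages and changes distances by bounded factors. We may therefore use the following forms.

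LEMMA 2. *Let $\Omega$ be nonconvex. After an invertible affine map of the plane, and affine substitutions $p\mapsto u$, $q\mapsto v$ carrying $[0,1]$ onto nondegenerate intervals $U$, $V$, we have*

(i) *$z=(u+v,uv)$, where $U\cap V$ has nonempty interior, if $\Omega$ is folded;*

(ii) *$z=(v,uv)$, where $0$ is interior to $V$, if $\Omega$ is pinched by* II;

(iii) *$z=(u,uv)$, where $0$ is interior to $U$, if $\Omega$ is pinched by* I.

PROOF. The coefficient $a-b-c+d$ of $pq$ is nonzero, since otherwise $\Omega$ is convex. Take it to be $(0,1)$. After a translation,
$$z=\big(\alpha(p-p_0)+\beta(q-q_0),\ (p-p_0)(q-q_0)\big).$$
Here $\alpha,\beta$ are not both zero, since $\Omega$ is not a segment. Rescaling gives one of the three formulas.

Suppose that the first formula holds and that $U,V$ have disjoint interiors, say $\max U\le\min V$. Then $\Omega$ consists of the $(x,y)$ for which $s^2-xs+y$ is nonnegative at $s=\min U,\max V$ and nonpositive at $s=\max U,\min V$. This set is convex. With the second formula, $\Omega$ is a trapezoid or a triangle unless $0$ is interior to $V$, and the third is symmetric.

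Finally, no segment $R$ or $T$ is a point in (i). In (ii) only the segment $v=0$ is a point, and in (iii) only the segment $u=0$. Q.E.D.

From now on $C$ denotes constants that may change from line to line. For a vector $\omega=(\omega^x,\omega^y)$ and a number $s$, we write
$$\omega[s]=\omega^y-s\,\omega^x.$$

**3. Upper bound for the case of a folded $\Omega$.**

THEOREM 2. *If $\Omega$ is folded, there is a $C$, depending only on $M$, such that for every $S$ and all $N\ge2$*

$$\rho_N(S)\le\rho'_N(S)+C(\log N/N)^{2/3}.\tag{3.1}$$

*In particular, $\rho_N(S)\le C(\log N/N)^{2/3}$ whenever $S$ is weakly approachable by* I.

We use form (i) of Lemma 2. Applying the same affine substitution to $u$ and $v$ changes $(u+v,uv)$ by an affine map, so we may assume $U\cap V=[-1,1]$. Let $L\ge2$ be the length of $U\cup V$. With $m=(u+v)/2$,

$$z(u,v)[s]+s^2=(s-u)(s-v)=(s-m)^2-(u-m)^2=(s-m)^2-(v-m)^2.\tag{3.2}$$

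In Lemmas 3–5, $J=[s_0-\eta,s_0+\eta]$ is a subinterval of $[-1,1]$ with $\eta>0$, $A=8L^2$, and $\lambda\ge A$. For a sequence $\sigma$, put
$$\|\sigma\|_n=\sum_{i<n}|\sigma_{i+1}-\sigma_i|.$$

The plan is to play one game ahead, extract a track $\sigma$ from that play, and make the other game follow the track. Lemmas 3 and 5 each incur a cost $2\lambda\|\sigma\|_n$, and Lemma 4 supplies a gain that cancels both.

Lemma 3 is a forecasting bound. Baby and Wang [1, Theorem 1] obtained the corresponding order of regret up to logarithms. We need a form with explicit dependence on $\eta$, and prove it directly.

LEMMA 3. *There is a rule choosing $t_n\in J$ from $m_1,\dots,m_{n-1}$ such that, for all sequences $m_i\in U\cup V$ and $\sigma_i\in J$, and all $n$,*

$$\sum_{i\le n}(t_i-m_i)^2\le\sum_{i\le n}(\sigma_i-m_i)^2+2\lambda\|\sigma\|_n+2\eta\lambda+\pi^2L^4n/\lambda^2.\tag{3.3}$$

PROOF. Define functions on $J$ by $g_0=0$ and
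$$g_n(s)=\min_{r\in J}\{g_{n-1}(r)+(r-m_n)^2+2\lambda|s-r|\}.$$
They are convex and $2\lambda$-Lipschitz. By induction,

$$g_n(\sigma_n)\le\sum_{i\le n}(\sigma_i-m_i)^2+2\lambda\|\sigma\|_n.\tag{3.4}$$

For $|e|\le\lambda$ let $f_n(e)=\min_{s\in J}\{g_n(s)+2es\}$. We average over $e\in[-\lambda,\lambda]$ with the probability density $\varphi(e)=\lambda^{-1}\cos^2(\pi e/2\lambda)$. It is even, vanishes at $\pm\lambda$, and satisfies $\int\varphi'^2/\varphi=\pi^2/\lambda^2$.

Fix $n$ and write $m=m_n$. For $0\le\tau\le1$ put
$$f(\tau,e)=\min_{s\in J}\{g_{n-1}(s)+\tau(s-m)^2+2es\},\qquad t(\tau)=-\tfrac12\int f(\tau,e)\varphi'(e)\,de.$$
Both functions are Lipschitz. We have $f(0,\cdot)=f_{n-1}$. Also $f(1,\cdot)=f_n$, because $\min_{s\in J}(2\lambda|s-r|+2es)=2er$ for $r\in J$ and $|e|\le\lambda$.

For $\tau>0$ the minimizer $s=s(\tau,e)$ is unique, so $f_\tau=(s-m)^2$ and $f_e=2s$. Integration by parts gives $t(\tau)=\int s\varphi\in J$. Choose $t_n=t(0)$. This lies in $J$ by continuity, and it depends only on $m_1,\dots,m_{n-1}$.

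Let $\gamma(\tau)=\int(s-t(\tau))^2\varphi$. Since $\int\varphi'=0$, the Schwarz inequality gives
$$|t'(\tau)|=\tfrac12\Big|\int[(s-m)^2-(t(\tau)-m)^2]\,\varphi'\Big|\le\pi L\,\gamma(\tau)^{1/2}/\lambda .$$
Hence
$$\Big|\frac{d}{d\tau}(t(\tau)-m)^2\Big|\le2\pi L^2\gamma(\tau)^{1/2}/\lambda\le\gamma(\tau)+\pi^2L^4/\lambda^2.$$
As $\int f_\tau\varphi=(t(\tau)-m)^2+\gamma(\tau)$, it follows that
$$(t_n-m)^2\le\int_0^1[(t(\tau)-m)^2+\gamma(\tau)]\,d\tau+\frac{\pi^2L^4}{\lambda^2}=\int(f_n-f_{n-1})\varphi+\frac{\pi^2L^4}{\lambda^2}.$$
Sum these inequalities. We have $\int f_n\varphi\le g_n(\sigma_n)$, while $f_0(e)=2es_0-2\eta|e|$ gives $\int f_0\varphi\ge-2\eta\lambda$. Now (3.3) follows from (3.4). Q.E.D.

The track is the total variation fit, or taut string, of Mammen and van de Geer [7]. Its optimality conditions are also the main tool in [1].

LEMMA 4. *Given real numbers $m_1,\dots,m_N$, there are $\sigma_1,\dots,\sigma_N\in J$ such that, for all $n\le N$ and $s\in J$,*

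$$\sum_{i\le n}[(s-m_i)^2-(\sigma_i-m_i)^2]\ge\sum_{i\le n}(s-\sigma_i)^2+4\lambda\|\sigma\|_n-8\eta\lambda.\tag{3.5}$$

PROOF. Let $r\in\mathbb R^N$ minimize $\frac12\sum(r_i-m_i)^2+2\lambda\|r\|_N$, and put $E_n=\sum_{i\le n}(r_i-m_i)$. Adding a small constant to $r_1,\dots,r_n$ shows that $|E_n|\le2\lambda$, and that $E_n=2\lambda\operatorname{sgn}(r_{n+1}-r_n)$ if $n<N$ and $r_{n+1}\ne r_n$.

Let $\sigma_i$ be the point of $J$ nearest to $r_i$. Then $(\sigma_i-s)(r_i-\sigma_i)\ge0$, and each jump of $\sigma$ accompanies a jump of $r$ in the same direction. Summation by parts gives
$$\sum_{i\le n}(\sigma_i-s)(m_i-\sigma_i)\ge\sum_{i\le n}(\sigma_i-s)(m_i-r_i)=2\lambda\|\sigma\|_n-(\sigma_n-s)E_n\ge2\lambda\|\sigma\|_n-4\eta\lambda .$$
The $i$th term on the left of (3.5) equals $(s-\sigma_i)^2+2(\sigma_i-s)(m_i-\sigma_i)$. Q.E.D.

LEMMA 5. *Given $\sigma_1,\dots,\sigma_N\in J$, there is a rule choosing $u_n\in J$ from $v_1,\dots,v_{n-1}$ such that, for all sequences $v_i\in U\cup V$, all $n\le N$ and all $s\in J$,*

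$$\sum_{i\le n}(s-u_i)(s-v_i)\le\sum_{i\le n}(s-\sigma_i)^2+2\lambda\|\sigma\|_n+4\eta\lambda+A^2n/\lambda^2.\tag{3.6}$$

PROOF. For $\sigma\in J$ and $|e|<\lambda$, let $h_\sigma(e)$ be the point of $J$ nearest to
$$\sigma-\frac{Ae}{\lambda(\lambda-|e|)}.$$
Put $h_\sigma(e)=\min J$ for $e\ge\lambda$ and $h_\sigma(e)=\max J$ for $e\le-\lambda$. Then $h_\sigma$ is Lipschitz, and $H_\sigma(e)=\int_0^eh_\sigma$ satisfies, for all real $e$ and all $s\in J$,

$$|H_\sigma(e)-H_{\sigma'}(e)|\le\lambda|\sigma-\sigma'|,\qquad H_\sigma(e)-se\le2\eta\lambda.\tag{3.7}$$

Let $w(e)=|h_\sigma(e)-\sigma|+A/\lambda$, so that $w\le3$. Where $h_\sigma$ is interior to $J$, we have $w=A/(\lambda-|e|)$ and $|h'_\sigma|=w^2/A$. Hence, almost everywhere, $|h'_\sigma|\le w^2/A$ and $|(1/w)'|\le1/A$. Since $L/A\le\frac16$, it follows that $w\le2w(e)$ on $[e-L,e+L]$. Thus for $|r|\le L$,

$$2\,|H_\sigma(e+r)-H_\sigma(e)-rh_\sigma(e)|\le4L^2w(e)^2/A\le(h_\sigma(e)-\sigma)^2+A^2/\lambda^2.\tag{3.8}$$

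Starting from $e_0=0$, take
$$u_i=h_{\sigma_i}(e_{i-1}),\qquad e_i=e_{i-1}+(u_i+v_i)/2-\sigma_i .$$
By direct expansion and (3.8),
$$\begin{aligned}(s-u_i)(s-v_i)-(s-\sigma_i)^2&=2(u_i-s)(e_i-e_{i-1})-(u_i-\sigma_i)^2\\&\le2[H_{\sigma_i}(e_i)-H_{\sigma_i}(e_{i-1})]-2s(e_i-e_{i-1})+A^2/\lambda^2 .\end{aligned}$$
Sum over $i\le n$ and use (3.7). Q.E.D.

We return to the two games of Section 2, with fixed reply rules. We now choose the $u_n$ in the first game and the $v'_n$ in the second. Put $W=120\lambda$ and $\epsilon=74L^4/\lambda^2$, and let

$$\Psi(D)=W\log\big(e^{D[-1]/W}+e^{D[1]/W}\big)=D^y+\psi(D^x),\qquad\psi(x)=W\log(2\cosh(x/W)).\tag{3.9}$$

The preceding lemmas carry a starting cost of order $\eta\lambda$, which we cannot afford to pay repeatedly. The next lemma stops the play at a stage when this cost has been recovered.

LEMMA 6. *Suppose that both games have been played for $j<N$ stages, with difference $D$. They can be continued for some number $n$ of stages, $1\le n\le N-j$, so that the change $\Delta$ of the difference satisfies $|\Delta|\le C\lambda+\epsilon n$ and*

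$$\Psi(D+\Delta)-\Psi(D)\le\begin{cases}\epsilon n&\text{if }n<N-j,\\ \epsilon n+14\lambda&\text{if }n=N-j.\end{cases}\tag{3.10}$$

*Here $C$ depends only on $M$. The same statement holds for the function $D\mapsto\Psi(-D)$.*

PROOF. Take $s_0=-\psi'(D^x)$ and $\eta=1-|s_0|>0$, and number the remaining stages from $1$.

First play the second game to the end, choosing $v'_i=t_i$ by Lemma 3 with $m_i=(u'_i+v'_i)/2$. Apply Lemma 4 to these $m_i$. By (3.2), (3.3) and (3.5), for all $n\le N-j$ and $s\in J$,
$$\sum_{i\le n}(s-u'_i)(s-v'_i)\ge\sum_{i\le n}(s-\sigma_i)^2+2\lambda\|\sigma\|_n-10\eta\lambda-\pi^2L^4n/\lambda^2 .$$
Next play the first game by Lemma 5, with this $\sigma$. Let $\Delta_n$ be the change of the difference after $n$ stages. Subtraction from (3.6) gives $\Delta_n[s]\le14\eta\lambda+\epsilon n$. Taking $s=s_0\pm\eta$, we obtain

$$\Delta_n[s_0]+\eta|\Delta_n^x|\le14\eta\lambda+\epsilon n.\tag{3.11}$$

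Now $\psi''(D^x)=(1-s_0^2)/W\le2\eta/W$ and $|(\log\psi'')'|\le2/W$. Hence $\psi''\le4\eta/W$ within distance $W/4=30\lambda$ of $D^x$. Whenever $|\Delta_n^x|\le30\lambda$, Taylor's formula and (3.11) therefore give

$$\Psi(D+\Delta_n)-\Psi(D)\le\Delta_n[s_0]+\tfrac12\eta|\Delta_n^x|\le\eta\big(14\lambda-\tfrac12|\Delta_n^x|\big)+\epsilon n.\tag{3.12}$$

Stop at the first $n\ge1$ with $\Psi(D+\Delta_n)-\Psi(D)\le\epsilon n$, or at $n=N-j$ if there is none. Discard the rest of both plays.

One stage changes $\Delta^x$ by at most $2L\le2\lambda$, and (3.12) forces a stop if $28\lambda\le|\Delta^x|\le30\lambda$. So $|\Delta^x|\le30\lambda$ up to and including the stopping stage, and (3.10) follows.

The increment of $\Psi$ was nonnegative one stage before the stop, so it is at least $-2k$ at the stop. It differs from $\Delta^y$ by at most $|\Delta^x|$. With (3.10), this gives $|\Delta|\le C\lambda+\epsilon n$.

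For $\Psi(-D)$, interchange the two games. This is permitted because $z$ is symmetric in $u,v$, our choices lie in $U\cap V$, and all replies lie in $U\cup V$. Q.E.D.

PROOF OF THEOREM 2. Consider the scalar games $\langle\xi,z(u,v)\rangle$, with I minimizing, for $\xi$ on the circle $|\xi|=\sqrt2$.

If $|\xi^x|\ge|\xi^y|$, this game has a saddle point at a corner of $U\times V$. That is clear when $\xi^y=0$. Otherwise the payoff is $\xi^y(s-u)(s-v)$ plus a constant, where $s=-\xi^x/\xi^y$. Since $|s|\ge1$, one of the two factors does not change sign. So one player has a weakly dominant endpoint, and the other has a best reply to it at an endpoint.

The vectors $\xi$ for which a given corner is a saddle point form a closed convex cone. We can therefore divide the circle by points $\xi_1,\dots,\xi_l$, which include the four points $(\pm1,\pm1)$, into arcs of the following kinds:

(1) arcs whose two ends have a common saddle point;

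(2) the upper arc, with ends $(\pm1,1)$, and the lower arc, with ends $(\pm1,-1)$.

If the direction of $D\ne0$ lies in the arc with ends $\xi,\xi'$, then every other $\xi_i$ satisfies

$$\langle\xi_i,D\rangle\le\max(\langle\xi,D\rangle,\langle\xi',D\rangle)-c_1|D|,\tag{3.13}$$

with a constant $c_1>0$. Indeed, the angle between $D$ and $\xi_i$ exceeds the angle between $D$ and the nearer of $\xi,\xi'$ by at least the angle of the shortest arc.

Put
$$\Phi(D)=W\log\sum_{i=1}^le^{\langle\xi_i,D\rangle/W},\qquad\text{so that}\qquad|D|\le\Phi(D)\le\sqrt2\,|D|+W\log l .$$
Let $\Phi_{\xi,\xi'}\le\Phi$ be the same expression with only the terms $\xi,\xi'$. For the two arcs of kind (2) it equals $\Psi(D)$ and $\Psi(-D)$.

We may suppose $N$ large. Take
$$\lambda=(N/\log N)^{1/3},\qquad B=\lambda\log N=N^{1/3}(\log N)^{2/3},$$
so that $\epsilon N=74L^4B$ and $W\log N=120B$. We build the two plays in blocks, using a constant $K$ to be fixed below. Let $D$ be the current difference.

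If $|D|<KB$, play one stage arbitrarily.

If $|D|\ge KB$, let $\xi,\xi'$ be the ends of an arc containing the direction of $D$. For an arc of kind (1), with saddle point $(u^*,v^*)$, play one stage with $u=u^*$ and $v'=v^*$. Neither $\langle\xi,D\rangle$ nor $\langle\xi',D\rangle$ increases. For an arc of kind (2), use Lemma 6. In either case a block of $n$ stages raises $\Phi_{\xi,\xi'}$ by at most $\epsilon n$, with an extra $14\lambda$ only if it ends at stage $N$. Also $|\Delta|\le C_1B$, where $C_1$ does not depend on $K$.

Fix $K$ so that $c_1K-2\sqrt2\,C_1\ge240$. By (3.13), at the end of a block that starts with $|D|\ge KB$, each omitted exponential is at most $N^{-2}$ times the larger of the two retained ones. Hence
$$\Phi(D+\Delta)\le\Phi_{\xi,\xi'}(D+\Delta)+lW/N^2\le\Phi_{\xi,\xi'}(D+\Delta)+\epsilon .$$
Such a block therefore raises $\Phi$ by at most $2\epsilon n$, apart from the single final term $14\lambda$.

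The first stage is an arbitrary one. Just after the last arbitrary stage, $\Phi\le CB$. Consequently
$$|D_N|\le\Phi(D_N)\le CB+2\epsilon N+14\lambda=O(B).$$
Lemma 1 gives (3.1), and Theorem 1 gives the last assertion. Q.E.D.

**4. Lower bound for the case of a folded $\Omega$.**

THEOREM 3. *If $\Omega$ is folded, there are a closed set $S$, weakly approachable by* I, *and a $c_0>0$ such that $\rho_N(S)\ge c_0N^{-2/3}$ for all large $N$.*

In Example 1, player II can punish a deviation to either side. In the general construction he punishes one side only. The target is bent so that staying away from that side is itself costly to I.

By Lemma 2, an affine substitution and a translation, we may assume
$$\min V=0,\qquad\max U=1,\qquad z(u,v)=(u+v-1,\ uv).$$
Choose $s_*<s_1<s_0$ in the interior of $U\cap V$, which lies in $(0,1)$. Put
$$\kappa=s_0-s_1,\qquad\sigma(t)=s_0-\kappa t,\qquad P(s)=z(s,s)=(2s-1,s^2),$$
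and define

$$\Gamma(t)=\int_0^tP(\sigma(\tau))\,d\tau,\qquad S=\{\Gamma(t)+r(1,s_*):0\le t\le1,\ r\ge0\}.\tag{4.1}$$

LEMMA 7. *The set $S$ is weakly approachable by* I.

PROOF. Fix $s\in[s_1,s_0]$. For $u\in[s_*,1]\subset U$ put
$$\theta(u)=\frac{u(1-u)}{u(1-u)+(u-s)^2},\qquad\hat v(u)=\frac{s^2(1-u)}{u(1-u)+(u-s)^2}.$$
Then $0\le\theta\le1$, $\hat v(1)=0$, and $z(u,\hat v(u))=\theta(u)P(s)$. If $0\le v\le\hat v(s_*)$, then $v=\hat v(u)$ for some such $u$. If $v>\hat v(s_*)$, then
$$z(s_*,v)=\theta(s_*)P(s)+(v-\hat v(s_*))(1,s_*).$$
Thus every $v\in V$ has a reply whose payoff is $\theta P(s)+r(1,s_*)$, with $0\le\theta\le1$ and $r\ge0$.

Starting from $t_0=0$, let I reply in this way at stage $n$ with $s=\sigma(t_{n-1})$, and set $t_n=t_{n-1}+\theta/N$. Then $t_N\le1$, and $\bar\omega_N$ is a Riemann sum for $\Gamma(t_N)$ plus a nonnegative multiple of $(1,s_*)$. So $\rho'_N(S)=O(1/N)$, and Theorem 1 applies. Q.E.D.

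The arc $\Gamma$ is the graph of a function $x=G(y)$ with derivative $(2\sigma-1)/\sigma^2$. Extend $G$ continuously by constants on both sides. All its difference quotients then lie in $[-s_1^{-2},1]$. Put $\Theta(\omega)=G(\omega^y)-\omega^x$.

LEMMA 8. *For every $\omega$,*

$$C\,\delta(\omega,S)\ge\max\{\Theta(\omega),\ (\omega-\Gamma(1))[s_1]\}.\tag{4.2}$$

PROOF. Both functions on the right are Lipschitz, so it suffices to show that they are nonpositive on $S$. For the first, $\Theta(\Gamma(t)+r(1,s_*))\le rs_*-r\le0$. For the second, note that $P(s)[s_1]=(s-s_1)^2+s_1(1-s_1)>0$ and $(1,s_*)[s_1]<0$. Q.E.D.

PROOF OF THEOREM 3. Let $N$ be large. Put $\lambda=N^{1/3}$, $\sigma_n=\sigma(n/N)$, $Z_n=\omega_1+\dots+\omega_n$, and
$$x_n=(Z_n-N\Gamma(n/N))^x,\qquad F_n=(Z_n-N\Gamma(n/N))[\sigma_n].$$
If the choices at stage $n+1$ are $u=\sigma_n+\alpha$ and $v=\sigma_n+\beta$, then

$$x_{n+1}=x_n+\alpha+\beta+O(1/N),\qquad F_{n+1}=F_n+\alpha\beta+\kappa x_n/N+O(1/N).\tag{4.3}$$

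Choose $\zeta>0$ with $[s_1-2\zeta,s_0+2\zeta]\subset V$. Then choose $\mu\in(0,1]$ with $\mu\le\zeta^2/40$ and $2\mu^2\le\kappa$. Put
$$\chi(x)=\mu\log(1+e^{-x/\lambda}),\qquad\Pi_n=F_n+\chi(x_n).$$
The function $\chi$ is convex. With $x^-=\max(-x,0)$, it satisfies
$$0\le\chi(x)\le1+x^-/\lambda,\qquad|\chi'|\le\mu/\lambda,\qquad\chi''\ge\mu/(10\lambda^2)\ \text{ on }[-2\lambda,2\lambda].$$
Finally, let $C_2=4/(s_1^2(1-s_0))$ and $\gamma=\mu^2/(8\kappa C_2)$.

As long as $N\Theta(Z_n/N)<\gamma\lambda$, player II takes $\beta=-\chi'(x_n)\pm\zeta$, with the sign that makes $\Pi_{n+1}$ larger. This is admissible for large $N$, since in (1.3) he chooses after I. There are two cases.

(1) *$N\Theta(Z_n/N)\ge\gamma\lambda$ for some $n\le N$.* From the first such $n$ on, II plays $v=0$. Every later payoff is $(u-1,0)$ with $u\le1$, so $\Theta(Z_n/N)$ cannot decrease. By (4.2), the final distance is at least $\gamma\lambda/(CN)$.

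(2) *$N\Theta(Z_n/N)<\gamma\lambda$ for all $n\le N$.* Average over the two signs, and write $\chi'=\chi'(x_n)$. The mean of $\alpha\beta$ is $-\alpha\chi'$. By convexity, the mean increment of $\chi$ is at least $\chi'\cdot(\alpha-\chi')-C/N$. If $|x_n|\le\lambda$, there is a further gain of at least $\zeta^2\mu/(20\lambda^2)\ge2\mu^2/\lambda^2$. If $|x_n|>\lambda$, we have instead $\kappa|x_n|/N\ge2\mu^2/\lambda^2$. The terms in $\alpha$ cancel, and $x_n=|x_n|-2x_n^-$. Hence (4.3) gives

$$\Pi_{n+1}-\Pi_n\ge\mu^2/\lambda^2-2\kappa x_n^-/N-C/N.\tag{4.4}$$

Next, $N\Theta(Z_n/N)=g\,(F_n+\sigma_nx_n)-x_n$, where $g$ is a difference quotient of $G$. Since $-s_1^{-2}\le g\le1$, the hypothesis of this case yields
$$(1-s_0)\,x_n^-\le s_1^{-2}|F_n|+\gamma\lambda .$$
Also $|F_n|\le|\Pi_n|+1+x_n^-/\lambda$. For large $N$, therefore,

$$x_n^-\le C_2(|\Pi_n|+\gamma\lambda).\tag{4.5}$$

Substituting in (4.4), and using $N=\lambda^3$ and the value of $\gamma$, we find
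$$\Pi_{n+1}\ge\Pi_n-2\kappa C_2|\Pi_n|/N+\mu^2/(2\lambda^2).$$
As $\Pi_0\ge0$, induction shows that every $\Pi_n$ is nonnegative and that
$$\Pi_N\ge\tfrac12\mu^2\lambda\,(1-2\kappa C_2/N)^N\ge c_2\lambda$$
with a constant $c_2>0$. By (4.5), $F_N\ge\Pi_N-1-x_N^-/\lambda\ge c_2\lambda/2$ for large $N$. Since $F_N/N=(\bar\omega_N-\Gamma(1))[s_1]$, (4.2) shows that the final distance is at least $c_2\lambda/(2CN)$.

In both cases II forces a distance of at least $c_0N^{-2/3}$. Together with Lemma 7, this proves the theorem. Q.E.D.

**5. $\Omega$ pinched or convex.** When II can pinch, the bound of Theorem 1 has the right order. The proof is the familiar coin-tossing argument for prediction with two experts; see [3].

THEOREM 4. *If $\Omega$ is pinched by* II, *there are a closed set $S$, weakly approachable by* I, *and a $c_0>0$ such that $\rho_N(S)\ge c_0N^{-1/2}$ for all $N$.*

PROOF. Use form (ii) of Lemma 2. After a shear and a change of scale, $U=[-1,1]$. Let $S=\{(x,y):y\ge|x|\}$. The reply $u=\operatorname{sgn}v$ puts every payoff in the convex set $S$. So $\rho'_N(S)=0$, and $S$ is weakly approachable.

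Let II choose $v_n=\pm\zeta$ by independent fair tosses, where $\zeta>0$ and $\pm\zeta\in V$. Against any strategy of I we have $E\bar\omega_N^y=0$. The second and fourth moments give $E|\bar\omega_N^x|\ge\zeta(3N)^{-1/2}$. Since $\delta((x,y),S)\ge(|x|-y)/\sqrt2$, some sequence of tosses ends at distance at least $\zeta(6N)^{-1/2}$. Q.E.D.

It remains to locate statement (C) in [5]. Suppose that $\Omega$ is convex with nonempty interior. The proof of Theorem 2 there gives $\rho_N(D)\le k/N$ for every member $D$ of a class $\mathcal E$. By Theorem 5 there, a weakly approachable $S$ has a member of $\mathcal E$ in its $\nu$-neighborhood for every $\nu>0$. Hence $\rho_N(S)=O(1/N)$, uniformly in $S$.

Suppose that $\Omega$ is pinched by I, and interchange the players in Section 6 of [5]. The proof of Theorem 8 there shows that every graph of a class $\mathfrak F$ is weakly approachable by II. A closed set weakly approachable by I must meet all these graphs. For any set that does so, formula (6.11) in Lemma 16 of [5] gives a bound of order $1/N$.

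REMARKS. (i) The proof of (3.1) uses only that $\delta(\cdot,S)$ is 1-Lipschitz. So in a folded game whose terminal payoff is any 1-Lipschitz function of $\bar\omega_N$, seeing the opponent's mixed action before each move is worth at most $C(\log N/N)^{2/3}$.

(ii) Theorem 2 does not extend to 3-space. If $a,b,c,d$ are affinely independent, projection along the segment $T(\frac12)$ gives a planar game pinched by II. The inverse image of the set in Theorem 4 is weakly approachable, with error of order at least $N^{-1/2}$. The proof of Theorem 1 holds in every dimension, so $N^{-1/2}$ is the exact worst-case order for these games.

(iii) Theorems 2 and 3 leave a gap of a factor $(\log N)^{2/3}$. The logarithm enters only in the last step of the proof of Theorem 2, where $|D|$ must be of order $\lambda\log N$ before the omitted terms of $\Phi$ can be neglected.
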